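# The Communication Cost of Robust Federated Estimation of Treatment Effects with Hölder Outcome Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated causal studies aim to borrow from source sites, to tolerate sources that are wrong, and to exchange only short summaries. We quantify the conflict between these aims. A target site has $n$ records, outcome regressions of Hölder smoothness $\beta<q/2$ in $q$ covariates, and no restriction on its propensity score or covariate density beyond positivity and boundedness. A fixed number of sources hold fitted regressions, some of which are accurate for the target. We find the optimal exponent of confidence interval length as a function of the bits that the target sends and receives. We treat three assumptions: a majority of the sources is accurate, at least one is, or none need be. The first two cases are solved for all polynomial budgets, and the third outside an explicit range of mixed budgets. One round of communication attains the exponents, and the lower bounds allow any number of rounds. In particular, robustness to all but one of several sources being wrong does not change the exponent when data are pooled, but it rules out short summaries. Up to factors $n^{o(1)}$, root-$n$ accuracy then requires the target to send $n$ bits, or the sources to send as many bits as their entire fits contain.

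## 1 Introduction

A small target site often cannot adjust for confounding as accurately as a large source site. Han, Shen and Zubizarreta [10] proposed a federated estimator that lets it borrow strength. Their proposal has three aims: *multiple robustness*, so that one correct candidate suffices; *no negative transfer*, so that unsuitable sources do no harm; and *summary-level communication* in a single round.

Their guarantees are anchored at a target estimator that is already root-$n$ consistent. The need to borrow is greatest when there is no such anchor. The target must then decide which sources to believe without being able to compute the answer itself. We ask how much communication this decision takes.

Let $s=\beta/q<1/2$. With its own data, the target can attain intervals of length $n^{-s}$ and no shorter, up to factors $n^{o(1)}$. Table 1 gives two cross-sections of our results.

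**Table 1.** Up to factors $n^{o(1)}$, the optimal length is $\min\{n^{-s},\max(\text{entry},\text{floor})\}$. The second row needs at least two sources. In the last row, coverage is required for all sources and length is measured when one is accurate.

| Assumed about the sources | $B$ bits in each direction | Sources send $B$ bits, target sends $n^{o(1)}$ | Floor |
|---|---|---|---|
| A majority is accurate | $n^{-s}B^{-1/2}$ | $(nB)^{-s}$ | $n^{-1/2}$ |
| At least one is accurate | $B^{-1/2}$ | $(nB)^{-s/(1+2s)}$ | $n^{-1/2}$ |
| None need be accurate | $n^{-s/2}B^{-1/4}$ | $(n\sqrt B)^{-s/(1+s)}$ | $n^{-2s/(1+4s)}$ |

Under a majority rule, every polynomial budget helps. In the other two rows, no budget up to $n^{2s}$ bits improves the exponent. This remains so when there is no covariate shift, although a trusted source would then need to send only one number.

### 1.1 Related Work and Contributions

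Adaptive weighting of source estimates was developed in [9, 10], and inference under a majority rule in [7]. Multiply robust estimation within one sample is studied in [11, 14], and transport under covariate mismatch in [21]. We study multiple robustness *across* sites: each source holds a candidate outcome regression, and one candidate is correct. These papers do not give communication lower bounds.

Chen, Zhang and Ye [4] and Meng and Li [17] show that sources of unrestricted bias cannot take uniformly valid intervals below the target's sampling rate. This leaves room for gains when the target's error is dominated by bias. Shirota [18] finds minimax rates for borrowing under limited overlap, with pooled data and a known smoothness bound on the discrepancy. Communication limits for distributed estimation are studied in [8, 15, 19, 22], without the problem of deciding which site to believe.

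We contribute matching upper and lower bounds that show how communication depends on trust. The main tool is an information inequality with a separate budget for each direction (Lemma A.1). It extends the correlation bound of Hadar, Liu, Polyanskiy and Shayevitz [8], using their first step and the direct-sum argument of information complexity [3]. Liu [15] earlier showed that interaction helps when the informative observations are rare.

Several other ideas are borrowed. The target-only rate is that of matching [1, 2], and our transmission scheme is multilevel Monte Carlo [6]. Hiding a treatment effect by matching moments of the propensity score follows [20]. Quadratic statistics for assessing bias appear in [16], and the use of unverified advice for testing appears in [5]. The floor in the last row of Table 1 is the classical nonparametric testing rate [12].

## 2 Preliminaries

The target observes $n$ independent copies of $(V,A,Y)$, where $V\in[0,1]^q$ has density $p$ and $A\in\{0,1\}$. Put
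$$g_a(v)=p(v)P(A=a\mid V=v),\qquad m_a(v)=E(Y\mid V=v,A=a),\qquad \mu_a=\int m_a\,p .$$
The estimand is $\Delta_T=\mu_1-\mu_0$. It is the target average treatment effect under consistency and mean exchangeability given $V$.

We write $\|\cdot\|$ for the Lebesgue $L_2$ norm. Fix $\beta>0$ and $L\ge1$. Let $\mathcal H$ contain the functions $[0,1]^q\to[0,1]$ whose derivatives up to order $\lceil\beta\rceil-1$ are bounded by $L$, and whose derivatives of that order are $(\beta-\lceil\beta\rceil+1)$-Hölder with constant $L$. We assume the following.

- **(A1)** (Positivity and boundedness): $Y\in[0,1]$, $p\le1/\eta$ and $g_0,g_1\ge\eta$, for a known $\eta\in(0,1/4]$.
- **(A2)** (Smoothness): $m_0,m_1\in\mathcal H$, with $\beta$ known and $s=\beta/q<1/2$.
- **(A3)** (Source fits): Each source $k=1,\dots,K$ holds functions $\tau_{0,k},\tau_{1,k}\in\mathcal H$, obtained independently of the target sample and treated as fixed. The number $K$ is fixed.

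Source $k$ is *valid* if $\|\tau_{a,k}-m_a\|\le n^{-1/2}$ for both $a$. A source may be invalid through confounding, non-transportability or misspecified models. Let $\mathcal P_J$ be the set of target laws and source fits that satisfy (A1)–(A3) with at least $J$ valid sources.

We require coverage over $\mathcal P_J$ and measure length over $\mathcal P_{J'}$, where $\max(J,1)\le J'\le K$. There are three regimes.

- **Regime 1** (voting): $J\ge1$ and $J+J'>K$. This includes the majority rule and a single trusted source.
- **Regime 2** (multiple robustness): $J\ge1$ and $J+J'\le K$. This includes $J=J'=1$ with $K\ge2$.
- **Regime 3** (no negative transfer): $J=0$.

A *protocol* exchanges bits in any number of rounds and may use shared randomness. The next speaker is determined by that randomness and the bits already sent. Sources may communicate with each other for free. On every input, the target sends at most $B_T$ bits, receives at most $B_S$ bits, and then reports an interval $\widehat{\mathcal C}$.

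We consider $B_T\le n^{t+o(1)}$ and $B_S\le n^{u+o(1)}$ for fixed $t,u\ge0$. Constants $c,C$ do not depend on $n$ or on the element of $\mathcal P_0$, and all $O_p$ statements are uniform over $\mathcal P_0$.

## 3 Site-specific Estimators

We fix an arm $a$ and omit it from the notation.

### 3.1 Source Fits under Covariate Mismatch

The following standard construction explains (A3); the proofs do not use it. A source with $N$ records and covariates $X\supseteq V$ fits its own treatment and outcome models on one fold, for example by model mixing [14]. On another fold it regresses
$$\widehat m(X)+\frac{I(A=a)}{\widehat\pi(X)}\{Y-\widehat m(X)\}$$
on $V$, by least squares over a finite net of $\mathcal H$ [13, 21].

Suppose the exchangeability assumptions of [10] hold, these pseudo-outcomes are bounded, and the source density of $V$ is bounded above and below. The error is then $O_p(N^{-s/(1+2s)})$ plus a multiple of the smaller first-stage error. One correct parametric candidate and $N\gg n^{1+1/(2s)}$ therefore give a valid fit with probability tending to one. The additional covariates never leave the source.

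### 3.2 Matching in the Target

Call $d$ *dyadic* if it is a power of $2^q$, and partition $[0,1]^q$ into $d$ equal cubes. Let $Q_d$ be the $L_2$ projection onto piecewise polynomials of degree at most $\lceil\beta\rceil-1$. Its kernel $\mathcal K_d(v,v')$ vanishes unless $v$ and $v'$ share a cube, and
$$|\mathcal K_d|\le Cd,\qquad \|f-Q_df\|_\infty\le Cd^{-s}\quad(f\in\mathcal H). \tag{1}$$
We set $Q_\infty f=f$.

Fix a dyadic $d_0\asymp n/\log^3n$, call its cubes *cells*, and put $D=\lceil\log^2n\rceil$. Split the target sample in half. From the first half, record the frequency $\widehat p_c$ of each cell $c$ and the covariates $V_c^*$ of its first unit. From the second half, take the first $2D+2$ units in $c$ with $A=a$. They form two donor groups of size $D$ and two test units $(V_c,Y_c)$ and $(V_c',Y_c')$.

A donor group is *regular* if its empirical Gram matrix has smallest eigenvalue at least $\eta^2/2$, in a polynomial basis orthonormal for the uniform law on the cell. Let $\mathcal E$ be the event that all the required units exist, all groups are regular, and $\max_c\widehat p_c\le2/(\eta d_0)$. If $\mathcal E$ fails, we report $[0,1]$ for $\mu$.

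In each cell, polynomial least squares on the first donor group gives $\widehat m(v)=\sum_iW_i(v)Y_i$. Define
$$\mathcal Rf(v)=f(v)-\sum_iW_i(v)f(V_i).$$
Define $\widehat m'$ and $\mathcal R'$ in the same way from the second group. For a candidate $f$ and a dyadic $d\ge d_0$, put
$$\widehat\mu(f)=\sum_c\widehat p_c\{\widehat m(V_c^*)+\mathcal Rf(V_c^*)\},$$
$$T_d(f)=\frac1{d_0^2}\sum_c\mathcal K_d(V_c,V_c')\{Y_c-\widehat m(V_c)-\mathcal Rf(V_c)\}\{Y_c'-\widehat m'(V_c')-\mathcal R'f(V_c')\}.$$
The first statistic uses $f$ to correct the matching bias. The second measures the bias that remains.

### 3.3 Transmitting the Statistics

Write $S(f)=\sum_cS_c(f)$ for either statistic. Each $S_c(f)$ uses $O(D)$ values of $f$, all in cell $c$. For uniformly bounded $f,f'$ we have
$$|S_c(f)-S_c(f')|\le\omega_c\|f-f'\|_\infty. \tag{2}$$
Here $\omega_c=C/d_0$ for $\widehat\mu$. For $T_d$, we take $\omega_c=Cd/d_0^2$ if the two test units share one of the $d$ cubes, and $\omega_c=0$ otherwise.

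Least squares reproduces polynomials, so $S(Q_{d_0}\tau)=S(0)$, which the target knows. To approximate $S(Q_d\tau)$, choose a dyadic $d'$ with $d_0\le d'\le\min(d,d_0n^u)$. We allow $d=\infty$ for $\widehat\mu$; every finite $d$ will be at most polynomial in $n$. Two estimates are added to $S(0)$.

1. *The source sends part of its fit.* For each dyadic $j\in(d_0,d']$, it sends $Q_j\tau$ on a simple random sample of $M_j=\min(d_0,\lceil n^ud_0/j\rceil)$ cells. The target adds $d_0/M_j$ times the sum of $S_c(Q_j\tau)-S_c(Q_{j/2^q}\tau)$ over these cells.

2. *The target sends part of its sample.* If $d'<d$ and $\sum_c\omega_c>0$, it draws $\lceil n^t\rceil$ cells independently with probabilities proportional to $\omega_c$, and sends the numbers defining $S_c$ for each. The source returns the average of $\{S_c(Q_d\tau)-S_c(Q_{d'}\tau)\}/\omega_c$. The target multiplies this by $\sum_c\omega_c$ and adds it.

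Call the result $\check S$. Real numbers are rounded to $C\log n$ bits, with covariates kept inside the finest cube in use. For large $C$ this changes $\check S$ by $O(n^{-1})$, because $\tau$ is Hölder and its projections have polynomially bounded gradients within cubes. The target sends $O(n^t\log^3n)$ bits and receives $O(n^u\log^2n)$ bits.

## 4 Federated Global Estimator

The exponents for the three regimes are
$$e_1=\min\Big\{\frac12,\ s+\frac t2+s(u-t)_+\Big\},$$
$$e_2=\min\Big\{\frac12,\ \max\Big(s,\ \frac t2,\ \frac{s(1+u)}{1+2s}\Big)\Big\},$$
$$e_3=\min\Big\{\max\Big(s,\ \frac{2s}{1+4s}\Big),\ \max\Big(s,\ \frac s2+\frac t4,\ \frac{s(2+u)}{2+2s}\Big)\Big\}.$$
We construct an interval for each $\mu_a$ and report the set of differences. The *target-only interval* is $\widehat\mu(0)\pm n^{-s}\log^4n$. We use it whenever the relevant exponent equals $s$.

**Regime 1.** For each source, compute the transmitted estimate $\check\mu_k$ with $d=\infty$ and with $d'$ the largest dyadic number at most $d_0n^{(u-t)_+}$. Report the convex hull of the points that lie in at least $J$ of the intervals $\check\mu_k\pm n^{-e_1}\log^4n$.

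**Regime 2.** Compute the same $\check\mu_k$. Draw one simple random sample of $M$ cells, and let $\widehat k$ minimize the average of $\{Y_c-f_k(V_c)\}^2$ over it. The candidates $f_k$ are as follows.

- If $t/2\ge s(1+u)/(1+2s)$, take $f_k=\tau_k$ and $M=\min(d_0,\lceil n^t\rceil)$. The target sends the sampled test units, and each source returns its loss.
- Otherwise take $f_k=Q_d\tau_k$ with $d\asymp n^{(1+u)/(1+2s)}$, and $M=\min(d_0,\lceil n^ud_0/d\rceil)$. Each source sends $f_k$ on the sampled cells.

Report $\check\mu_{\widehat k}\pm n^{-e_2}\log^4n$.

**Regime 3.** Take $d\asymp n^{e_3/s}$. Set $d'=d_0$ if $e_3\le s/2+t/4$, and $d'=d$ otherwise. For each source, transmit both statistics to obtain $\check\mu_k$ and $\check T_k$. Report the intersection of the target-only interval with all the intervals
$$\check\mu_k\pm\{(\check T_k)_+^{1/2}+n^{-e_3}\}\log^4n. \tag{3}$$

Each procedure uses at most one message from the target to each source and one reply.

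## 5 Theoretical Guarantees

### 5.1 Site-specific Estimators

**Theorem 1.** *Under (A1)–(A3), $P(\mathcal E)\to1$ uniformly, and the following hold.*

*(a) For nonrandom $f$ with $\|f\|_\infty\le C$,*
$$|\widehat\mu(f)-\mu|\le C\|f-m\|+O_p(d_0^{-1/2}).$$
*Moreover, $\widehat\mu(0)-\mu=O_p(d_0^{-s})$.*

*(b) For $f=Q_d\tau_k$, there is a nonrandom $\vartheta$ with $0\le\vartheta\le C\|f-m\|$ such that*
$$T_d(f)=\vartheta^2+O_p(\sqrt d/d_0),\qquad |\widehat\mu(f)-\mu|\le C(\vartheta+d^{-s})+O_p(d_0^{-1/2}).$$

*(c) Put $\Omega=1/d_0$ for $\widehat\mu$ and $\Omega=d/d_0^2$ for $T_d$. Then*
$$\check S-S(Q_d\tau_k)=O_p\Big[d'^{-s}\big\{(\Omega d'n^{-u})^{1/2}I(d'>d_0)+n^{-t/2}I(d'<d)\big\}+n^{-1}\Big].$$

### 5.2 Federated Global Estimator

**Theorem 2.** *Assume (A1)–(A3) and fix $t,u\ge0$. In Regime $i$, the protocol of Section 4 has $B_T=O(n^t\log^3n)$ and $B_S=O(n^u\log^2n)$, and*
$$\inf_{\mathcal P_J}P(\Delta_T\in\widehat{\mathcal C})\to1,\qquad \inf_{\mathcal P_{J'}}P\big(|\widehat{\mathcal C}|\le n^{-e_i}\log^6n\big)\to1 .$$
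*In Regime 3, the interval is always contained in the target-only interval.*

The proof uses only that valid fits have error at most $n^{-e_i}$. Slower rates therefore need less accurate sources.

**Theorem 3.** *Assume (A1)–(A3), and fix $t,u\ge0$, $\alpha<1/2$ and $\epsilon>0$. In Regime 3, assume also that*
$$t\ge u\quad\text{or}\quad t\le\frac{s(2+u)}{1+s}. \tag{4}$$
*Consider any protocols with $B_T\le n^{t+o(1)}$, $B_S\le n^{u+o(1)}$ and $\liminf_n\inf_{\mathcal P_J}P(\Delta_T\in\widehat{\mathcal C})\ge1-\alpha$. In Regime $i$,*
$$\liminf_n\ \sup_{\mathcal P_{J'}}P\big(|\widehat{\mathcal C}|\ge n^{-e_i-\epsilon}\big)\ge1-2\alpha. \tag{5}$$
*In Regime 3, (5) holds for all budgets if $e_3$ is replaced by $\max\{s,2s/(1+4s)\}$. In Regimes 2 and 3, if $e_i<1/2$, then (5) holds even when $p$ is known to be uniform.*

The lower bounds also apply to protocols that use raw source records. A source that knows its fits can simulate a randomized trial of any size with uniform covariates and these outcome regressions. When $J=J'\ge1$, the same exponents govern point estimation in probability, since an estimator with a uniform error bound gives an interval.

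**Corollary 1.** *Under (A1)–(A3), with exponents understood up to factors $n^{o(1)}$:*

*(a) In Regime 2, the exponent $1/2$ is attainable if and only if $t\ge1$ or $u\ge1/(2s)$. In Regime 1, it is attainable with $t=1-2s$ and $u=0$.*

*(b) In Regime 2, the target-only exponent $s$ can be improved if and only if $\max(t,u)>2s$. In Regime 3, it can be improved if and only if $\max(t,u)>2s$ and $s<1/4$.*

The corollary follows by evaluating the exponents, since (4) holds whenever $u\le2s$.

The two thresholds in Regime 2 are the costs of sending everything. The target sample occupies $n^{1+o(1)}$ bits. An element of $\mathcal H$, specified to accuracy $n^{-1/2}$, occupies of order $n^{1/(2s)}$ bits.

## 6 Conclusion

For Hölder outcome regressions with $\beta<q/2$ and an unrestricted treatment model, the communication needed for federated inference depends on how far the sources are trusted. With pooled data, one valid source gives the same exponent as a valid majority. Under federation the two assumptions separate, and root-$n$ multiple robustness admits no polynomial saving over sending the sample or the fits.

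Some questions remain open. Our bounds in Regime 3 need not match when $s(2+u)/(1+s)<t<u$. We have not treated smooth or correctly modelled propensity scores, a growing number of sites, or formal differential privacy. The protocols are designed to attain the exponents, and their logarithmic factors would need refinement for practical use.

# APPENDIX

## A An information inequality with two budgets

Let $(U_c,Z_c)$, $c=1,\dots,d$, be independent pairs in $\{\pm1\}\times\{0,\pm1\}$ with
$$P_\varrho(U_c=y,Z_c=z)=\tfrac12\nu(z)(1+\varrho yz),\qquad \nu(0)=1-\lambda,\quad\nu(\pm1)=\lambda/2 .$$
The sources hold $U$ and the target holds $Z$. Only the target knows which coordinates are informative, so bits from the sources are discounted by $\lambda$.

**Lemma A.1.** *Let $\Pi$ be the transcript of a deterministic protocol with budgets $B_T,B_S$. For $|\varrho|\le1/2$ and a universal constant $C$,*
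$$\mathrm{KL}(P_\varrho^\Pi\,\|\,P_0^\Pi)\le C\varrho^2(B_T+\lambda B_S).$$

*Proof.* In this proof, $I(\cdot\,;\cdot)$ denotes mutual information under $P_\varrho$.

*Step 1: reduction to one coordinate.* The law $P_0$ is the product of the marginals of $P_\varrho$. Each transcript corresponds to a product set of inputs, so $P_0(\cdot\mid\Pi)$ is also a product law. The chain rule for relative entropy therefore gives
$$I(U;Z)\ge\mathrm{KL}(P_\varrho^\Pi\|P_0^\Pi)+I(U;Z\mid\Pi).$$
Put $W_c=(\Pi,U_{<c},Z_{>c})$. Since $I(U;Z\mid\Pi)=\sum_cI(U_c;Z\mid\Pi,U_{<c})\ge\sum_cI(U_c;Z_c\mid W_c)$, we obtain
$$\mathrm{KL}(P_\varrho^\Pi\|P_0^\Pi)\le\sum_c\{I(U_c;Z_c)-I(U_c;Z_c\mid W_c)\}. \tag{6}$$

Given $(U_{<c},Z_{>c})$, the vectors $U_{>c}$, $Z_{<c}$ and $(U_c,Z_c)$ are independent. By the product-set property, the law of $(U_c,Z_c)$ given $W_c$ is thus proportional to
$$(1+\varrho yz)(1+b_cy)\,\widetilde\nu_c(z),\qquad\text{with }\widetilde\nu_c(z)\propto1+b_c'z\text{ on }z=\pm1 .$$
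Here $\widetilde\nu_c$ and $b_c,b_c'\in[-1,1]$ are functions of $W_c$.

*Step 2: a calculus bound.* Let $\Psi(b,b')$ be the mutual information of the law on $\{\pm1\}^2$ proportional to $(1+\varrho yz)(1+by)(1+b'z)$. We claim that
$$\Psi(0,0)-\Psi(b,b')\le C\varrho^2(b^2+b'^2). \tag{7}$$
If $b^2+b'^2\ge1/4$, this follows from $\Psi\ge0$ and $\Psi(0,0)\le\varrho^2$.

On the compact set where $b^2+b'^2\le1/4$ and $|\varrho|\le1/2$, the function $\Psi$ is smooth in $(b,b',\varrho)$. It is nonnegative and vanishes at $\varrho=0$, so $\Psi=\varrho^2G$ with $G$ smooth. Also $G$ is invariant under $(b,b')\mapsto(-b,-b')$, so its gradient in $(b,b')$ vanishes at the origin. Taylor's theorem gives (7).

Write $N_c=|Z_c|$. Then $I(U_c;Z_c)=E\{N_c\Psi(0,0)\}$, while
$$I(U_c;Z_c\mid W_c)\ge I(U_c;Z_c\mid W_c,N_c)=E\{N_c\Psi(b_c,b_c')\}.$$
So the $c$th term of (6) is at most $C\varrho^2E\{N_c(b_c^2+b_c'^2)\}$.

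*Step 3: the information in the tilts.* Given $Z_c=z$, the mean of $U_c$ is $\varrho z$. Conditioning also on $W_c$ changes it to $(\varrho z+b_c)/(1+b_c\varrho z)$, a change of at least $|b_c|/2$. The same calculation applies to $Z_c$ given $U_c$ and $N_c=1$. By Pinsker's inequality,
$$Eb_c^2\le8I(W_c;U_c\mid Z_c),\qquad E(N_cb_c'^2)\le8I(W_c;Z_c\mid U_c,N_c).$$

The variational formula for relative entropy gives $x\le2\lambda+\mathrm{KL}\{\mathrm{Bern}(x)\|\mathrm{Bern}(\lambda)\}$ for $x\in[0,1]$. Apply this to $x=E(N_c\mid W_c)$ and use $b_c^2\le1$:
$$E(N_cb_c^2)\le2\lambda Eb_c^2+I(W_c;N_c).$$
Because $N_c$ and $U_c$ are independent, $I(W_c;N_c)\le I(W_c;N_c\mid U_c)$. Adding the bounds,
$$E\{N_c(b_c^2+b_c'^2)\}\le16\lambda I(W_c;U_c\mid Z_c)+8I(W_c;Z_c\mid U_c).$$

*Step 4: summation.* By independence of the coordinates,
$$I(W_c;Z_c\mid U_c)=I(\Pi;Z_c\mid U_{\le c},Z_{>c})\le I(\Pi;Z_c\mid U,Z_{>c}).$$
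The right sides sum to $I(\Pi;Z\mid U)$. This is at most $B_T$, since at most $2^{B_T}$ transcripts are possible for a given $U$. Symmetrically, $\sum_cI(W_c;U_c\mid Z_c)\le B_S$. Substitution in (6) completes the proof. ∎

## B Proofs

### B.1 Proof of Theorem 1

Expected cell counts are of order $\log^3n$, so Chernoff bounds give the conditions on counts in $\mathcal E$. A unit of arm $a$ in cell $c$ has covariate density $d_0\widetilde g$, where
$$\widetilde g=g\Big/\Big(d_0\int_cg\Big)\in[\eta^2,\eta^{-2}]\quad\text{on }c.$$
The expected Gram matrix of a donor group therefore has eigenvalues at least $\eta^2$. It has fixed dimension and bounded entries, so Hoeffding's inequality bounds the probability of irregularity by $Ce^{-cD}$. A union bound gives $P(\mathcal E)\to1$.

Let $E^*$ denote expectation given all cell memberships, the treatments in the second half, and $\mathcal E$. Under this conditioning, the points $V_c^*$, the test units and the donor groups are mutually independent. The two groups in a cell have the same law.

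The operator $\overline{\mathcal R}f=E^*\mathcal Rf=E^*\mathcal R'f$ is nonrandom. Regularity gives $|W_i|\le C/D$, and each donor has conditional density at most $Cd_0$. Hence $\overline{\mathcal R}$ is bounded in $L_2$ and in the supremum norm. Also, $f-\overline{\mathcal R}f$ is in the range of $Q_{d_0}$.

Put $b=\overline{\mathcal R}(m-f)$. Then $E^*\{\widehat m(v)+\mathcal Rf(v)\}=m(v)-b(v)$.

*(a)* We have $E^*\widehat\mu(f)=\sum_c\widehat p_cx_c$, where the numbers $x_c=\int_c(m-b)p/\int_cp$ are bounded and nonrandom. This is a sample mean with expectation $\mu-\int bp$. The conditional variance of $\widehat\mu(f)$ is at most $C\sum_c\widehat p_c^2\le C/d_0$. Therefore
$$|\widehat\mu(f)-\mu|\le C\|b\|+O_p(d_0^{-1/2}). \tag{8}$$
The first claim follows from $\|b\|\le C\|f-m\|$. The second follows from $\widehat\mu(0)=\widehat\mu(Q_{d_0}m)$ and (1).

*(b)* Given the test covariates, the two residuals in a cell are independent, with means $b(V_c)$ and $b(V_c')$. So $E^*T_d(f)=\vartheta^2$, where
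$$\vartheta=\|Q_d(\widetilde gb)\|\le C\|f-m\|.$$
The test units share one of the $d$ cubes with probability at most $Cd_0/d$. The conditional variance of $T_d(f)$ is thus at most $Cd_0^{-4}\cdot d_0\cdot d^2\cdot d_0/d=Cd/d_0^2$.

Since $f$ is in the range of $Q_d$, we have $b-Q_db=m-Q_dm$, which has norm at most $Cd^{-s}$. Since $\widetilde g\ge\eta^2$, we have $\|Q_d(\widetilde gQ_db)\|\ge\eta^2\|Q_db\|$. It follows that $\|b\|\le C(\vartheta+d^{-s})$, and (8) gives the claim.

*(c)* For both statistics, $E^*\sum_c\omega_c\le C$ and $E^*\sum_c\omega_c^2\le C\Omega$. Given the target data, and before rounding, each step is unbiased for its part of the telescoping sum $S(Q_d\tau)-S(Q_{d_0}\tau)$.

The estimate at resolution $j$ is exact if $M_j=d_0$. Otherwise, by (1) and (2), its variance is at most
$$C\frac{d_0}{M_j}j^{-2s}\sum_c\omega_c^2\le Cj^{1-2s}n^{-u}\sum_c\omega_c^2 .$$
Because $s<1/2$, the sum over dyadic $j\le d'$ is at most a constant times its last term. The second step has variance at most $C(\sum_c\omega_c)^2d'^{-2s}n^{-t}$. Chebyshev's and Markov's inequalities give the result. ∎

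### B.2 Proof of Theorem 2

The bit counts follow from Sections 3.3 and 4. Theorem 1(a) shows that the target-only interval covers, which settles the cases $e_i=s$. As $K$ is fixed, the bounds below hold simultaneously for all sources and both arms.

*Regime 1.* If $d'>d_0$, then $\Omega d'n^{-u}\le n^{-t}$. Parts (a) and (c) of Theorem 1 give
$$|\check\mu_k-\mu|\le C\|\tau_k-m\|+O_p(n^{-e_1}\log^2n). \tag{9}$$
So, with probability tending to one, the interval of every valid source contains $\mu$. This gives coverage over $\mathcal P_J$.

Over $\mathcal P_{J'}$, any $J$ sources include a valid one, because $J+J'>K$. Every reported point is then within $2n^{-e_1}\log^4n$ of $\mu$.

*Regime 2.* Put $\delta_k^2=\int(f_k-m)^2\widetilde g$. Consider the average of
$$\{Y_c-f_k(V_c)\}^2-\{Y_c-m(V_c)\}^2$$
over the sampled cells. It has conditional mean $\delta_k^2$ and variance at most $C\delta_k^2/M$. Comparing $\widehat k$ with a valid source $k$ gives
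$$\delta_{\widehat k}^2-\delta_k^2\le(\delta_{\widehat k}+\delta_k)\,O_p(M^{-1/2}),$$
and hence $\delta_{\widehat k}\le\delta_k+O_p(M^{-1/2})$.

For either choice of $f_k$ and $M$, this and (1) yield $\|\tau_{\widehat k}-m\|=O_p(n^{-e_2}\log^2n)$. Since $e_1\ge e_2$, (9) gives coverage. The length is as stated by construction.

*Regime 3.* Suppose $e_3>s$. Then $e_3\le2s/(1+4s)$, so $\sqrt d/d_0=O(n^{-2e_3}\log^3n)$.

If $d'=d_0$, both transmission errors are $O_p(d_0^{-s}n^{-t/2}+n^{-1})$, and $s+t/2\ge2e_3$. If $d'=d$, both are $O_p(d^{1-s}d_0^{-1}n^{-u/2}+n^{-1})$. In that case $e_3\le s(2+u)/(2+2s)$, which means $d^{1+s}\le Cn^{1+u/2}$. In both cases the errors are $O_p(n^{-2e_3}\log^3n)$.

Theorem 1(b) now gives, for every source,
$$\check T_k=\vartheta_k^2+O_p(n^{-2e_3}\log^3n),\qquad |\check\mu_k-\mu|\le C(\check T_k)_+^{1/2}+O_p(n^{-e_3}\log^{3/2}n).$$
Thus all the intervals (3) cover, uniformly over $\mathcal P_0$. A valid source has $\vartheta_k\le Cn^{-e_3}$, so its interval has length $O_p(n^{-e_3}\log^{11/2}n)$. ∎

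### B.3 Proof of Theorem 3

Since $\epsilon$ is arbitrary, it suffices to prove (5) with $2\epsilon$ in place of $\epsilon$, for all small $\epsilon$.

**From testing to length.** Call two priors *indistinguishable* if, for every protocol within the budgets, every event determined by the target's output has the same probability under both, up to $o(1)$.

Suppose $\Lambda_0$ on $\mathcal P_{J'}$ and $\Lambda_1$ on $\mathcal P_J$ are indistinguishable. Suppose also that $\Delta_T=\overline\Delta_i+o_p(\delta)$ under $\Lambda_i$, where $\delta=|\overline\Delta_1-\overline\Delta_0|$. By coverage, $\widehat{\mathcal C}$ meets $\overline\Delta_i\pm\delta/4$ with probability at least $1-\alpha-o(1)$ under $\Lambda_i$. Both statements then hold under $\Lambda_0$, so
$$P_{\Lambda_0}(|\widehat{\mathcal C}|\ge\delta/2)\ge1-2\alpha-o(1). \tag{10}$$

**The root-$n$ floor.** Take binary outcomes, propensity score $1/2$, $m_0=1/2$ and $m_1(v)=v_1/2$. Let all source fits be exact. The target laws with $p=1$ and with $p=1+n^{-1/2-\epsilon}\operatorname{sign}(v_1-1/2)$ give samples at total variation distance $o(1)$. Their effects differ by a constant times $n^{-1/2-\epsilon}$.

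This proves (5) when $e_i=1/2$. In the remaining cases we take $\epsilon$ small enough that the separation in use satisfies $\delta\ge n^{-1/2}$.

**A family of target laws.** Fix $\kappa>1$ and a dyadic $d\asymp n^\kappa$. Fix an integer $R\ge2$ such that $d(n/d)^{R+1}\to0$.

Cut each of the $d$ cubes into a left and a right half. Let $\phi_c$ be a rescaled copy of a fixed smooth bump with values in $[0,1]$, supported inside the left half of cube $c$. Write $\int\phi_c=\overline\phi/d$, where $\overline\phi>0$.

Give each cube parameters $\xi_c,\zeta_c\in[1/4,3/4]$, $x_c\in[-2,2]$ and $\sigma_c\in[-1,1]$. Set $(g_1,g_0)=(\xi_c,\zeta_c)$ on its left half and $(1-\xi_c,1-\zeta_c)$ on its right half. Every cube then has probability $1/d$. Outcomes are binary, and
$$m_0=\tau_{0,k}=\tfrac12,\qquad m_1=\tfrac12+h\sum_cx_c\phi_c,\qquad \tau_{1,k}=\tfrac12\pm h\sum_c\sigma_c\phi_c,\qquad h=c_0d^{-s}.$$
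The sign is fixed for each source, and is positive unless stated otherwise. For small $c_0$, (A1)–(A3) hold.

Under each prior, the vectors $(\sigma_c,\xi_c,\zeta_c,x_c)$ will be i.i.d. Since
$$\Delta_T=\frac{h\overline\phi}{d}\sum_c(\xi_c+\zeta_c)x_c,$$
its prior standard deviation is $O(hd^{-1/2})=o(n^{-1/2})$, as (10) requires.

For nonnegative integers with $l\le j$ and $i+j\le R$, define
$$\delta_{ijl}(\sigma)=E_{\Lambda_1}(\zeta^i\xi^jx^l\mid\sigma)-E_{\Lambda_0}(\zeta^i\xi^jx^l\mid\sigma).$$

**Lemma B.1.** *Suppose $\sigma$ has the same fixed, finitely supported law under both priors. Suppose that, for some $\rho>0$ and $r\in\{1,2\}$, and for all the indices above,*

1. $E\delta_{ijl}(\sigma)=0$,
2. $h^l|\delta_{ijl}(\sigma)|\le\rho$,
3. $\delta_{ijl}=0$ *whenever* $i+j<r$.

*If $\rho^2\{1+B_T+(n/d)^rB_S\}\to0$, the priors are indistinguishable.*

*Proof.* Give the target a Poisson$(2n)$ number of records. Let $O_c$ list the records in cube $c$, in local coordinates, and replace it by a dummy symbol if there are more than $R$. The pairs $(\sigma_c,O_c)$ are i.i.d. With probability $1-o(1)$ there is no dummy symbol and there are at least $n$ records. The target can then run the protocol on $n$ randomly chosen records.

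Given $N\le R$ records in a cube, their density relative to uniform covariates and fair coins is
$$\prod_{b=1}^N2g_{A_b}(V_b)\{1+2hxA_b\phi(V_b)(2Y_b-1)\}. \tag{11}$$
This is bounded above and below by positive constants. Each factor $hx$ comes from a treated record in the left half, which also contributes a factor $\xi$. So (11) is a combination, with bounded coefficients, of the monomials $\zeta^i\xi^j(hx)^l$ with $l\le j$ and $i+j\le N$.

By condition 1, $O_c$ has the same law $\mathsf Q$ under both priors. Let $\mathsf P$ be the law of $\sigma$, and let $p_0(o\mid\sigma)$ and $p_1(o\mid\sigma)$ be the conditional densities relative to $\mathsf Q$. Then $p_0\ge w$ for a constant $w\in(0,1)$.

Put $\Xi=p_1-p_0$, which has mean zero in each argument separately. By conditions 2 and 3, $|\Xi|\le C_1\rho$, and $\Xi$ vanishes outside $\mathcal N=\{r\le N\le R\}$. Let $\lambda=\mathsf Q(\mathcal N)\le(2n/d)^r$, and let $w'$ be the smallest atom of $\mathsf P$.

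The sites can generate $(\sigma_c,O_c)$ from the pair $(U_c,Z_c)$ of Appendix A without communicating. Using shared randomness, with probability $1-w$ they draw $(\sigma_c,O_c)$ jointly from the density $(p_0-w)/(1-w)$ relative to $\mathsf P\otimes\mathsf Q$. Otherwise they draw a common $\sigma^*\sim\mathsf P$ and proceed separately.

- The sources draw $\sigma_c$ from the density $1+U_cw'\{I(\sigma=\sigma^*)/\mathsf P(\sigma^*)-1\}$ relative to $\mathsf P$.
- If $Z_c=0$, the target draws $O_c$ from $\mathsf Q(\cdot\mid\mathcal N^c)$. If $Z_c\ne0$, it draws $O_c$ from the density $1+Z_c\,\Xi(\sigma^*,o)/(C_1\rho)$ relative to $\mathsf Q(\cdot\mid\mathcal N)$.

Averaging over $\sigma^*$ and $(U_c,Z_c)$, the joint density relative to $\mathsf P\otimes\mathsf Q$ is
$$p_0+\frac{ww'\varrho}{C_1\rho}\,\Xi .$$
It equals $p_0$ when $\varrho=0$ and $p_1$ when $\varrho=C_1\rho/(ww')$. The latter value tends to zero.

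Let the target announce the indicator of the event in question as one more bit. Fixing all the auxiliary randomness gives a deterministic protocol on $(U,Z)$. Lemma A.1 and Pinsker's inequality bound the difference in probabilities by $C\rho(1+B_T+\lambda B_S)^{1/2}=o(1)$. Averaging over the randomness proves the lemma. ∎

**Dual polynomials.** Under a reference law, let $\xi$ and $\zeta$ be uniform on $[1/4,3/4]$. Let $\sigma$ be uniform on $R$ equally spaced points from $-1$ to $1$, and let the three be independent. Unmarked expectations below refer to this law. By linear independence of monomials, there are polynomials $H_0,\dots,H_R$ and $G_1,\dots,G_R$ with
$$E\{H_j(\xi)\xi^i\}=I(i=j)\quad(0\le i,j\le R),\qquad E\{G_l(\sigma)\,i\sigma^{i-1}\}=I(i=l)\quad(1\le i,l\le R).$$

**Regime 1.** Set $x=\sigma$ under both priors, so every source is valid. Let $\Lambda_0$ be the reference law, and let $\Lambda_1$ have density $1+\gamma H_0(\xi)(\zeta-\frac12)\sigma$ relative to it, for small $\gamma>0$. The law of $\sigma$ is unchanged.

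If $j\ge1$, then $\delta_{ijl}=0$. If $j=0$, then $l=0$ and $\delta_{i00}=\gamma\sigma E\{\zeta^i(\zeta-\frac12)\}$, which has mean zero. So Lemma B.1 applies with $r=1$ and $\rho=C\gamma$. The separation is $\delta=h\overline\phi\gamma\operatorname{Var}(\zeta)E\sigma^2$.

Take $\kappa=1+(u-t)_++\epsilon$ and $\gamma=n^{-t/2-\epsilon}$. Then $\rho^2(1+B_T+nB_S/d)\to0$ and
$$\delta\asymp n^{-s-t/2-s(u-t)_+-(1+s)\epsilon}.$$
This proves (5).

In the remaining constructions we set $\zeta=1-\xi$, so $p\equiv1$. Expanding powers of $\zeta$ shows that the conditions of Lemma B.1 need only be checked for $i=0$, at the cost of a constant factor in $\rho$.

**Regime 2.** Under both priors, give $(\sigma,\xi)$ the density $1+\gamma H_0(\xi)\sigma$ relative to the reference law, where $\gamma$ is a small constant. Give $J'$ sources the positive sign and the other $K-J'\ge J$ sources the negative sign. Set $x=\sigma$ under $\Lambda_0$ and $x=-\sigma$ under $\Lambda_1$. The priors are supported on $\mathcal P_{J'}$ and $\mathcal P_J$, respectively.

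For $l=0$ we have $\delta_{0jl}=0$. For $l\ge1$ we have $j\ge1$, so $E\{H_0(\xi)\xi^j\}=0$. The prior mean of $\delta_{0jl}$ is therefore $E\xi^j\,E\{(-\sigma)^l-\sigma^l\}=0$. Lemma B.1 applies with $r=1$ and $\rho=Ch$. The separation is $\delta=2h\overline\phi\gamma E\sigma^2\asymp n^{-s\kappa}$.

Choose $\kappa$ so that
$$s\kappa=\max\Big(s,\ \frac t2,\ \frac{s(1+u)}{1+2s}\Big)+\epsilon .$$
Then $2s\kappa>t$ and $(1+2s)\kappa>1+u$. Hence $h^2(1+B_T+nB_S/d)\to0$, which proves (5).

**Regime 3: the floor.** Set $\sigma\equiv0$, so the sources have no information about which prior holds. Let $\xi$ be uniform. Set $x=0$ under $\Lambda_0$ and $x=\gamma H_0(\xi)$ under $\Lambda_1$, where $\gamma$ is a small constant. All sources are valid under $\Lambda_0$, and $\delta=h\overline\phi\gamma$.

In (11), the terms with $l\le1$ have equal expectations under the two priors. Terms with $l\ge2$ require at least two records. So the chi-squared divergence between the laws of $O_c$ is at most $Ch^4(n/d)^2$.

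Summing over cubes bounds the relative entropy by $Cn^2d^{-1-4s}$. This tends to zero for $\kappa=\max\{1,2/(1+4s)\}+\epsilon$. We obtain the bound with exponent $\max\{s,2s/(1+4s)\}$ for all budgets.

**Regime 3: the communication bound.** Let $\sigma$ and $\xi$ have their reference law under both priors. Set $x=\sigma$ under $\Lambda_0$, so all sources are valid. Under $\Lambda_1$, set
$$x=\sigma+\gamma H_0(\xi)+\sum_{j=2}^R\sum_{l=1}^R\theta_{jl}H_j(\xi)G_l(\sigma).$$
The second term moves the treatment effect. We choose the last term so that the law of $O_c$ is unchanged.

For $2\le j\le R$ and $1\le l\le R$, put $F_{jl}(\gamma,\theta)=E\{\xi^j(x^l-\sigma^l)\}$. The map $F$ is polynomial and vanishes at the origin. By the duality relations, its derivative there is the identity in $\theta$ and zero in $\gamma$. The implicit function theorem gives $\theta(\gamma)=O(\gamma^2)$ with $F\{\gamma,\theta(\gamma)\}=0$ for $0\le\gamma\le\gamma_0$. We take the constant $\gamma_0$ small enough that $|x|\le2$.

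We now check the conditions of Lemma B.1 with $r=2$.

- We have $\delta_{0j0}=0$ for all $j$. Also $\delta_{011}=0$, because $E\{\xi H_j(\xi)\}=0$ for $j\ne1$. This gives condition 3.
- For $j\ge2$ and $l\ge1$, we have $E\delta_{0jl}=F_{jl}=0$. This gives condition 1.
- For these indices, the term of $\delta_{0jl}(\sigma)$ that is linear in $\gamma$ equals $\gamma l\sigma^{l-1}E\{\xi^jH_0(\xi)\}=0$. So $|\delta_{0jl}|\le C\gamma^2$, and condition 2 holds with $\rho=Ch\gamma^2$.

Since $E_{\Lambda_1}x=\gamma$, the separation is $\delta=h\overline\phi\gamma$. The effect thus moves at first order in $\gamma$, while the evidence against the sources is of second order.

If $t\ge u$, take $\kappa=1+\epsilon$ and $\gamma=\gamma_0n^{-(t-2s)_+/4}$. Then $\rho^2n^{t+o(1)}\to0$ and
$$\delta\asymp n^{-\max(s,\ s/2+t/4)-s\epsilon}.$$

If $t\le s(2+u)/(1+s)$, take $\gamma=\gamma_0$ and $\kappa=\max\{1,(2+u)/(2+2s)\}+\epsilon$. Then $2s\kappa>t$ and $(2+2s)\kappa>2+u$, so $\rho^2\{1+B_T+(n/d)^2B_S\}\to0$. Here
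$$\delta\asymp n^{-\max\{s,\ s(2+u)/(2+2s)\}-s\epsilon}.$$

In either case the exponent of $\delta$ is at most $s\epsilon$ plus the second argument of the minimum that defines $e_3$. Together with the floor and (10), this proves (5). ∎
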